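# The Gain from Dual Control of an Initially Clean Stochastic SIS System: A Noise Threshold under Moderate Protection Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Na, Jin, Xu and Yang (2025) control a stochastic Susceptible-Infected-Susceptible (SIS) model of cyber contagion with two instruments, proactive protection and reactive mitigation. In this paper, we determine the largest factor by which the two controls together can reduce the cost of the better single control. We use their quadratic running cost, start the system free of infection, and assume that protecting a node costs no more than its infection does. The worst case is taken over the attack rate and all such cost coefficients.

Let $\beta,\gamma,\delta$ be the contagion, recovery and discount rates and $\sigma$ the volatility. Put $R=\beta/(\gamma+\delta)$ and $\kappa=1-2\beta/\sigma^2$. For $R\ge1$ the factor is, up to absolute constants,
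$$\big(1+\min\{\kappa^{-2},\log^2R\}\big)\,R^{\max\{\kappa,0\}/2}.$$
It is therefore bounded in $R$ if and only if $\sigma^2<2\beta$. As $\sigma^2/(2\beta)\to1$ and $R\to\infty$, it is asymptotic to the reciprocal of a principal eigenvalue, and at the threshold it is asymptotic to $\pi^{-2}\log^2R$. We bound the dual-control cost from below by a shooting argument and match the bound with explicit examples.

## 1 Introduction

The operator of a computer network can pay to prevent infections or pay to remove them. Each capability needs its own staff and tools, so it is natural to ask how much is lost by having only one.

Epidemic models are a common setting for such questions. Fahrenwaldt et al. (2018) and Xu and Hua (2019) use SIS dynamics to price cyber insurance. Gray et al. (2011) study the SIS diffusion with a randomly perturbed contagion rate and show that noise can cause extinction. Tran and Yin (2021) compute optimal controls for a regime-switching version, and Hillairet et al. (2024) treat cyber protection as an optimal switching problem.

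The interaction of prevention and treatment has been studied mainly in deterministic models. Gersovitz and Hammer (2004) and Rowthorn and Toxvaerd (2012) characterize their optimal joint use. La Torre et al. (2020) compare the social cost of prevention alone with that of treatment alone.

The closest work is Na et al. (2025), whose main modeling contribution is to put both controls into the SIS diffusion. Removing one control at a time in a benchmark example, they find that protection can partly replace mitigation. Their comparative statics suggest that volatility has only a minor effect. These findings are numerical. To our knowledge, no bound is known on how much the dual control improves on a single control in this model.

We answer this question for a system that starts free of infection, when protecting a node costs no more than its infection does (Assumption 2.1). Under these two conditions our contributions are as follows.

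- We prove a lower bound on the optimal dual-control cost in terms of the better single-control cost. If $\sigma^2<2\beta$, one control is always within a factor of optimal that depends only on $\sigma^2/\beta$.
- We construct examples that attain the bound up to an absolute constant, for all $\beta,\sigma,\gamma,\delta$ (Theorem 2.1). If $\sigma^2>2\beta$, both single controls can be worse than the pair by a power of $R$. Thus one control can replace the pair up to a bounded factor exactly below the threshold $\sigma^2=2\beta$.
- Near the threshold and for large $R$, we find the leading constant (Theorem 2.2).

The question is in the spirit of the guarantees for static pricing of Besbes et al. (2022). Our tools include the classical verification argument and logarithmic transformation (Fleming and Soner, 2006). We also use an ordinary differential equation for the slope of the value function with the cost level as a parameter, as in Ata et al. (2005). The main new step, Proposition 3.1, converts a solution of that equation into a policy without mitigation.

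Section 2 formulates the problem and states the results. Section 3 proves the lower bound on the dual-control cost, Section 4 gives the examples, and Section 5 concludes. Two auxiliary lemmas are proved in the appendices.

## 2 Controlled SIS model and the gain from dual control

Fix $\beta,\sigma,\gamma,\delta>0$. As in Na et al. (2025), the infected fraction solves
$$dX_t=\big[(1-X_t)(\alpha\eta_t+\beta\eta_t^2X_t)-(\gamma+\rho_t)X_t\big]dt+\sigma X_t(1-X_t)\,dW_t,\qquad X_0=x\in[0,1].\tag{2.1}$$
Here $\alpha$ is the external attack rate. An admissible control $(\eta,\rho)$ is a bounded progressively measurable process with values in $[0,1]\times[0,\infty)$. The value $\eta=0$ means full protection, and $\rho$ is the added recovery rate. The running cost is
$$f(x,\eta,\rho)=a_0+a_Ix+c(x)(1-\eta)^2+a_rx\rho^2,\qquad c(x)=a_m^S+(a_m^I-a_m^S)x.\tag{2.2}$$

Let $V(x)$ be the infimum of $\mathbb E_x\int_0^\infty e^{-\delta t}f(X_t,\eta_t,\rho_t)\,dt$ over admissible controls. Let $V^\eta$ be the value when only $\eta$ is available ($\rho\equiv0$), and $V^\rho$ the value when only $\rho$ is available ($\eta\equiv1$). The process stays in $[0,1]$, and all three values are continuous at $x=0$ (Appendix B).

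**Assumption 2.1.** We have $\alpha>0$, $a_0\ge0$, $a_r>0$ and $0<a_m^S\le a_m^I\le a_I$.

The only restriction beyond those of Na et al. (2025) is $a_m^I\le a_I$. Their benchmark, with $a_m^I=2.5$ and $a_I=5$, satisfies it.

**Definition 2.1.** The *gain from dual control* is
$$G=G(\beta,\sigma,\gamma,\delta)=\sup\frac{\min\{V^\eta(0),V^\rho(0)\}}{V(0)},$$
where the supremum is over all $\alpha,a_0,a_I,a_m^S,a_m^I,a_r$ satisfying Assumption 2.1.

Clearly $G\ge1$. The proof of Lemma 3.1 shows that $V(0)>0$. We write
$$s=\frac{\sigma^2}{2\beta},\qquad \kappa=1-\frac1s,\qquad R=\frac{\beta}{\gamma+\delta},\qquad Z=\tfrac12\log R.$$
The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

**Theorem 2.1.** *For all $\beta,\sigma,\gamma,\delta>0$, the gain of Definition 2.1 satisfies $G\asymp\Gamma$, where $\Gamma=1$ for $R<1$ and*
$$\Gamma=\big(1+\min\{\kappa^{-2},\log^2R\}\big)R^{\kappa^+/2}\qquad\text{for }R\ge1.$$
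*Here $\kappa^+=\max\{\kappa,0\}$ and $0^{-2}=\infty$.*

To describe the leading constant, define for $\kappa\in\mathbb R$ and $Z>0$ the principal eigenvalue
$$\Lambda(\kappa,Z)=\min\left\{\frac{\int_0^Ze^{-\kappa z}u'(z)^2\,dz}{\int_0^Ze^{-\kappa z}u(z)^2\,dz}:\ u\in H^1(0,Z)\setminus\{0\},\ u(Z)=0\right\}.\tag{2.3}$$

**Theorem 2.2.** *Along any sequence of parameters with $s\to1$ and $R\to\infty$, the gain of Definition 2.1 satisfies $G\,\Lambda(\kappa,Z)\to1$.*

**Lemma 2.1.** *The eigenvalue $\Lambda=\Lambda(\kappa,Z)$ has the following properties.*

1. *We have $y^2+\kappa y+\Lambda>0$ for $y\ge0$, and $\int_0^\infty(y^2+\kappa y+\Lambda)^{-1}dy=Z$.*
2. *We have $\big|\log(Z'^2\Lambda(\kappa',Z'))-\log(Z^2\Lambda(\kappa,Z))\big|\le|\kappa'Z'-\kappa Z|$.*
3. *We have $\Lambda(0,Z)=\pi^2/(4Z^2)$, and $\kappa^2/4<\Lambda\le\kappa^2/4+\pi^2/Z^2$ for $\kappa<0$. In all cases $1/\Lambda\asymp\min\{\kappa^{-2},Z^2\}e^{\kappa^+Z}$.*

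**Proof.** See Appendix A. ∎

**Corollary 2.1.** *The gain of Definition 2.1 has the following properties.*

1. *For fixed $\beta,\sigma$, we have $\sup_{\gamma,\delta}G<\infty$ if and only if $\sigma^2<2\beta$.*
2. *If $\sigma^2=2\beta$, then $G\sim\pi^{-2}\log^2R$ as $R\to\infty$.*
3. *As $s\uparrow1$, we have $\sup_{\gamma,\delta}G\sim4(1-s)^{-2}$.*

**Proof.** Part 1 follows from Theorem 2.1. Part 2 follows from Theorem 2.2 and Lemma 2.1(3). For part 3, note that $1/\Lambda<4/\kappa^2$ when $\kappa<0$, with convergence to $4/\kappa^2$ as $Z\to\infty$. Apply Theorem 2.2 for large $R$. For bounded $R$, the gain is bounded by Theorem 2.1. ∎

We now normalize the problem. The term $a_0$ adds the same amount to all three values and can only lower their ratio. After rescaling time and cost, we may therefore assume
$$a_0=0,\qquad \beta=1,\qquad a_m^S=1.$$
Then $a_I\ge1$ and $1\le c(x)\le1+a_Ix$. Put
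$$\mu=\gamma+\delta=e^{-2Z},\qquad\lambda=\delta V(0),\qquad\lambda^\eta=\delta V^\eta(0),\qquad\lambda^\rho=\delta V^\rho(0).$$
For $p\ge0$, the Hamiltonians of the three problems are
$$
\begin{aligned}
H^\eta(x,p)&=\min_{0\le\eta\le1}\big\{(1-x)(\alpha\eta+x\eta^2)p+c(x)(1-\eta)^2\big\}-\gamma xp+a_Ix,\\
H(x,p)&=H^\eta(x,p)-\frac{xp^2}{4a_r},\\
H^\rho(x,p)&=(1-x)(\alpha+x)p-\gamma xp+a_Ix-\frac{xp^2}{4a_r}.
\end{aligned}
$$
Let $g(q)=q/(1+q)=\min_\eta\{q\eta^2+(1-\eta)^2\}$. Since $\eta^2\le\eta\le1$,
$$(1-x)\,g\big((\alpha+x)p\big)+a_Ix\ \le\ H^\eta(x,p)+\gamma xp\ \le\ \min\{1,\ \alpha p+g(xp)\}+2a_Ix.\tag{2.4}$$

A *test function* is a piecewise $C^2$ function $\psi\in C^1[0,1]$ with $\psi(0)=0$ and $\psi'\ge0$. Define
$$\mathcal N[\psi]=sx^2(1-x)^2\psi''-\delta\psi+H(x,\psi').$$
Define $\mathcal N^\eta$ and $\mathcal N^\rho$ in the same way from $H^\eta$ and $H^\rho$.

**Lemma 2.2.** *For every test function $\psi$ and every $x\in[0,1]$,*
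$$\inf\mathcal N[\psi]\le\delta V(x)-\delta\psi(x)\le\sup\mathcal N[\psi].$$
*The same holds for $(V^\eta,\mathcal N^\eta)$ and $(V^\rho,\mathcal N^\rho)$.*

**Proof.** See Appendix B. ∎

The control $\eta\equiv0$ keeps a clean system clean. Together with Lemma 2.2 for $\psi=px$, this gives
$$\lambda^\eta\le1,\qquad\qquad\lambda^\rho\le\alpha p\quad\text{whenever }p>0\text{ and }\frac{p^2}{4a_r}\ge(1-\mu)p+a_I.\tag{2.5}$$

## 3 Hamilton–Jacobi–Bellman inequalities and a lower bound on the value function

In this section we fix a level $\ell$ and try to construct a test function proving $\lambda\ge\ell$. If the construction fails, it produces a cheap policy with one control.

Let $\hat g=\min\{g,\frac12\}$, which is concave and nondecreasing. Put
$$k(p)=\frac{a_I}2-\mu p-\frac{p^2}{4a_r},\qquad F(x,p)=\hat g(xp)+xk(p),$$
and let $p_*$ be the positive zero of $k$. We have $(1-x)g\ge\hat g-x/2$ and $a_I\ge1$. Hence (2.4) shows that every concave test function satisfies
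$$\mathcal N[\psi]\ge sx^2\psi''+\hat g\big((\alpha+x)\psi'\big)+xk(\psi')-\delta(\psi-x\psi').\tag{3.1}$$

For $0<\ell\le\frac12$, define $p_0$ by $\alpha p_0=\ell/(1-\ell)$. Then $\hat g(\alpha p_0)=\ell$ and $\alpha p_0\le2\ell$. Consider the system
$$sx^2p'=-\big(F(x,p)-w\big)^+,\qquad w'=-\delta xp',\qquad (p,w)=(p_0,\ell)\text{ near }x=0.\tag{3.2}$$
The initial condition is consistent because $F(0,p_0)=0<\ell$. The system is locally Lipschitz for $x>0$, and we allow $x$ to exceed $1$. If $\psi(x)=\int_0^xp$, then $w=\ell+\delta(\psi-xp)$.

**Lemma 3.1.** *If $\lambda<\ell\le\frac12$, then the solution of (3.2) exists on $[0,\infty)$ and satisfies $p_*<p\le p_0$.*

**Proof.** If $p_0\le p_*$, then (3.1) with $\psi=p_0x$ gives $\lambda\ge\ell$. Taking $\ell$ small shows in particular that $\lambda>0$. So assume $p_0>p_*$.

The function $p$ is nonincreasing, and $\ell\le w\le\ell+\delta xp_0$ while $p\ge p_*$. Thus the conclusion can fail only if $p$ reaches $p_*$ at a first point $x_1<\infty$. Suppose that it does. Let $D(x)=F(x,p(x))-w(x)$, and let $x_0<x_1$ be the first zero of $D$.

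We claim that $D\ge0$ on $[x_0,x_1]$. Suppose $D(y)<0$ there, and let $y_0$ be the last zero of $D$ before $y$. Then $(p,w)$ is constant on $[y_0,y]$. The concave function $x\mapsto F(x,p(y_0))-w(y_0)$ vanishes at $y_0$ and is negative at $y$, so it is negative on $[y,\infty)$. By uniqueness, $p$ stays equal to $p(y_0)>p_*$, a contradiction.

Extend $(p,w)$ by constants beyond $x_1$ and put $\psi=\int_0^xp$. By (3.1),
$$\mathcal N[\psi]-\ell\ge sx^2p'+\hat g\big((\alpha+x)p\big)+xk(p)-w\qquad\text{on }[0,1].$$
The right side is nonnegative on each of three intervals.

- On $[0,x_0]$ it is concave in $x$, vanishes at $0$, and is at least $D(x_0)=0$ at $x_0$.
- On $[x_0,x_1]$ it is at least $sx^2p'+D=0$.
- Beyond $x_1$ it is at least $\hat g(x_1p_*)-w(x_1)=D(x_1)\ge0$.

Lemma 2.2 gives $\lambda\ge\ell$, contrary to the hypothesis. ∎

From now on $q=xp$, and a dot denotes $x\,d/dx$. Thus $x^2p'=\dot q-q$.

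**Proposition 3.1.** *Suppose that $\lambda<\ell\le\theta\le\frac1{72}$ and $\lambda^\rho>2\ell/\theta$. Let $\bar x$ be the first point at which $q=\theta$.*

1. *We have $w(\bar x)\le\theta$ and*
$$s\dot q\le w+(s-1+\mu+\theta)q+q^2\qquad\text{for all }x>0,\tag{3.3}$$
$$s\dot q\ge w-(1-s)q\qquad\text{wherever }p'<0.\tag{3.4}$$
2. *If $q(\bar x\sqrt R)\le1$, then $\lambda^\eta\le224\,\ell/\theta$.*

**Proof.** The point $\bar x$ exists because $q\ge p_*x$.

*Step 1: proof of part 1.* Put $r=p_0/(4a_r)$. For $\theta'\in[\theta,1]$ we have $\lambda^\rho>\alpha p_0/\theta'$, so the slope $p_0/\theta'$ violates the condition in (2.5). Multiplying the reversed inequality by $\theta'^2p/p_0$ gives
$$rp\le\theta'(1-\mu)p+\theta'^2a_I,\qquad 0<p\le p_0.\tag{3.5}$$
With $\theta'=\theta$ this yields
$$-k(p)\le(\mu+\theta)p-a_I/4,\qquad 0<p\le p_0.\tag{3.6}$$
At $p=p_*$ we obtain $a_I\le4(\mu+\theta)p_0$. Substituting this into (3.5) at $p=p_0$ gives
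$$r\le\theta(1-\mu)+4\theta^2(\mu+\theta)\le2\theta.\tag{3.7}$$

By (3.2), $s(\dot q-q)\le w-F$, with equality where $p'<0$. Now (3.3) follows from (3.6) and $\hat g(q)\ge q-q^2$.

Since $p>p_*$, we have $k(p)<0$ and hence $F\le q$. This gives (3.4) and also
$$sx^2|p'|\le q.\tag{3.8}$$
It shows further that $w$ increases only where $w<q$. Therefore $w(\bar x)\le\theta$.

*Step 2: a test function for the problem without mitigation.* Set
$$K=\frac1\theta\Big(2+\frac{6a_I\bar x}\mu\Big)\ge144,\qquad J=\frac2{\max\{1,s\}},\qquad \chi=\frac p{p_0}\in(0,1].$$
Define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'=K(1+\chi)p\ \text{ on }[0,\bar x],\qquad\varphi'=P+\frac Jx\ \text{ on }[\bar x,\infty),$$
where the constant $P$ makes $\varphi'$ continuous. Then $P\ge(K\theta-2)/\bar x$, so $\mu P\ge6a_I$. Thus $\varphi$ restricts to a concave test function. Put
$$\tilde w=\delta(\varphi-x\varphi')=\delta\int_0^xy|\varphi''(y)|\,dy.$$
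Since $(1-x)^2\ge1-2x$, (2.4) gives
$$\mathcal N^\eta[\varphi]\le-(1-2x)sx^2|\varphi''|-\tilde w-\mu x\varphi'+\min\{1,\ \alpha\varphi'+g(x\varphi')\}+2a_Ix.\tag{3.9}$$
We show that the right side is at most $7K\ell$.

*Step 3: the region $x\le\bar x$.* Here $|\varphi''|=K(1+2\chi)|p'|$. Since $\chi$ is nonincreasing, $\tilde w\ge K(1+2\chi)(w-\ell)$. By (3.2) and (3.8),
$$sx^2|\varphi''|+\tilde w\ge K(1+2\chi)(F-\ell),\qquad sx^2|\varphi''|\le3K\theta.$$
In this region $F=g(q)-\mu q-\chi rq+a_Ix/2$ and $\alpha\varphi'\le4K\ell$. We also have
$$g\big(K(1+\chi)q\big)\le K(1+2\chi)g(q)-K\chi q.$$
To check this, write $g(y)=y-y^2/(1+y)$. The inequality then reduces to
$$\frac{K(1+\chi)^2}{1+K(1+\chi)q}\ge\frac{1+2\chi}{1+q},$$
which holds because $(1+\chi)^2\ge1+2\chi$ and $K\ge1+2Kq$.

Substituting these bounds into (3.9), we get
$$\mathcal N^\eta[\varphi]\le7K\ell+K\chi x\big[3rp-(1-\mu)p\big]+6K\theta x+\Big(2-\frac K2\Big)a_Ix.$$
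By (3.5) with $\theta'=\frac13$, the square bracket is at most $a_I/3$. Also $6\theta\le a_I/12$. Hence
$$\mathcal N^\eta[\varphi]\le7K\ell+\Big(2-\frac K{12}\Big)a_Ix\le7K\ell.$$

*Step 4: the region $\bar x<x\le1$.* Here $x^2|\varphi''|=J$ and $\tilde w\ge K(w(\bar x)-\ell)$. So (3.9) gives
$$\mathcal N^\eta[\varphi]\le K\ell+\big[1-(s+\mu)J-Kw(\bar x)\big]+x\big[2sJ+2a_I-\mu P\big].$$
The second bracket is nonpositive because $sJ\le2$ and $\mu P\ge6a_I$.

If $s\ge1$, the first bracket is nonpositive because $sJ=2$. If $s<1$, we use $\dot q(\bar x)\ge0$ in (3.3) to obtain
$$w(\bar x)+(s+\mu)\theta\ge\theta(1-2\theta)\ge\theta/2.$$
Since $J=2$ and $K\ge2/\theta$, the first bracket is again nonpositive. Lemma 2.2 now gives $\lambda^\eta\le7K\ell$.

*Step 5: the size of $K$.* Let $\xi=\bar xp_*\le\theta$. Since $p(\bar x)=\theta/\bar x$, (3.7) gives
$$\frac{p_*}{4a_r}=\frac\xi\theta\cdot\frac{p(\bar x)}{4a_r}\le2\xi.$$
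Also $p_*<p(\bar x\sqrt R)$, so $\xi\sqrt R\le q(\bar x\sqrt R)\le1$. The equation $k(p_*)=0$ then yields
$$\frac{a_I\bar x}\mu=2\xi+2\xi R\,\frac{p_*}{4a_r}\le2\xi+4\xi^2R\le5.$$
Thus $K\le32/\theta$, which proves part 2. ∎

**Corollary 3.1.** *Fix $s,\gamma,\delta$ and $0<\ell_0\le\theta\le\frac1{72}$. Suppose that $q(\bar x\sqrt R)\le1$ whenever the hypotheses of Proposition 3.1 hold with $\ell\le\ell_0$. Then $G\le\max\{1/\ell_0,\ 224/\theta\}$.*

**Proof.** If $\lambda\ge\ell_0$, then $\lambda^\eta\le1\le\lambda/\ell_0$. Otherwise, for each $\ell\in(\lambda,\ell_0]$, either $\lambda^\rho\le2\ell/\theta$ or $\lambda^\eta\le224\ell/\theta$. Let $\ell\downarrow\lambda$. ∎

It remains to find how large $\theta$ can be. This is where the noise threshold appears.

**Lemma 3.2.** *In the setting of Proposition 3.1, let $Z\ge1$ and put $v_0=w(\bar x)+\delta\theta$, so that $v_0\le2\theta$. Then $q(\bar x\sqrt R)\le1$ in each of the following cases.*

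1. *We have $s\le\frac12$ and $\theta=\frac1{128}$.*
2. *We have $s\ge\frac12$ and, for some $B>0$, the numbers*
$$\kappa'=\kappa+3Ze^{-2Z},\qquad L=\Lambda(\kappa',Z+B),\qquad\omega=\frac{1+\sqrt\theta}{\min\{s,1\}}$$
*satisfy*
$$\omega^2(v_0+\theta^{3/2})<L,\qquad\int_0^{3\theta}\frac{dy}{y^2+\kappa'y+L}\le B-2.\tag{3.10}$$

**Proof.** Use the variable $z=\log(x/\bar x)\in[0,Z]$, so that $q(0)=\theta$. By (3.2), the derivative of $w+\delta q$ in $z$ is $\delta q$. Hence (3.3) becomes
$$s\dot q\le v_0+\delta\int_0^zq+(s-1+\gamma+\theta)q+q^2.\tag{3.11}$$

In case 1, note that $\delta Z+\gamma\le Ze^{-2Z}\le e^{-2}$. At a first point of $[0,Z]$ where $q=\frac18$, we would have
$$s\dot q\le\tfrac18\big(\tfrac18+e^{-2}-\tfrac12+\tfrac1{128}+\tfrac18\big)<0.$$
This is impossible, so $q<\frac18$ on $[0,Z]$.

In case 2, we have $1\le\omega<3$. Put $y=\omega q$ and use $\theta q\le\theta^{3/2}+\sqrt\theta\,q^2$ in (3.11). This gives
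$$\dot y\le\omega^2(v_0+\theta^{3/2})+3\delta\int_0^zy+(\kappa+2\gamma)y+y^2.$$
Let $Y$ solve $\dot Y=L+\kappa'Y+Y^2$ with $Y(0)=3\theta>y(0)$. By Lemma 2.1(1), $Y$ is increasing.

At a first point of $[0,Z]$ where $y=Y$, we would have $\int_0^zy\le ZY$. Since $2\gamma+3\delta Z\le3Ze^{-2Z}$, this would force $\dot y<\dot Y$, which is impossible. Hence $y<Y$ on $[0,Z]$ as long as $Y$ is finite.

We have $\kappa'\ge-1$, and $L>\kappa'^2/4$ if $\kappa'<0$. So $y^2+\kappa'y+L\ge(y-\frac12)^2$ for $y\ge1$, and the integral of its reciprocal over $[1,\infty)$ is at most $2$. By Lemma 2.1(1) and (3.10), $Y$ reaches $1$ no earlier than $z=(Z+B)-(B-2)-2=Z$. Thus $q\le y\le1$ on $[0,Z]$. ∎

**Proof of the upper bound in Theorem 2.1.** We apply Corollary 3.1 with $\ell_0=\theta$ in three cases.

If $Z\le1$, take $\theta=\frac1{72}$. Since $q\le\theta$ on $[0,\bar x]$ and $p$ is nonincreasing, $q(\bar x\sqrt R)\le e\theta\le1$. If $Z\ge1$ and $s\le\frac12$, use Lemma 3.2(1). In both cases $G$ is at most an absolute constant.

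If $Z\ge1$ and $s\ge\frac12$, take $B=3$ and $\theta=\min\{L/27,\frac1{72}\}$. Then (3.10) holds, because $\omega^2(v_0+\theta^{3/2})<27\theta$ and the integral is at most $3\theta/(L-3\theta)\le1$. Hence $G\le224/\theta$. Since $|\kappa|\le1$, Lemma 2.1(2) and (3) give $1/L\asymp1/\Lambda(\kappa,Z)\asymp\Gamma$. ∎

**Proof of the upper bound in Theorem 2.2.** Write $\Lambda=\Lambda(\kappa,Z)$, which tends to $0$ by Lemma 2.1(3). Fix $\varepsilon\in(0,\frac12)$ and take
$$\ell_0=(1-\varepsilon)\Lambda,\qquad\theta=224\Lambda,\qquad B=700.$$
All error terms below are uniform in $\alpha$, the cost coefficients and $\ell\le\ell_0$.

We first sharpen the bound on $v_0$. Consider the part of $(0,\bar x]$ on which $w>\ell_0$. It is an interval, possibly empty, because $w$ is nondecreasing. Far enough along the sequence, the following holds on this interval.

- Where $p'<0$, (3.4) gives $s\dot q\ge\Lambda/2-|1-s|\theta$, so $\dot q\ge\Lambda/4$. Hence $\dot w=\delta(q-\dot q)\le\delta\theta\le896\,\delta\dot q$.
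- Where $p'=0$, we have $\dot w=0$ and $\dot q=q>0$, so again $\dot w\le896\,\delta\dot q$.

Integration gives $w(\bar x)\le\ell_0+896\,\delta\theta$. Since $\delta\to0$,
$$v_0\le(1-\varepsilon+o(1))\Lambda.$$

Now $\omega\to1$ and $\theta^{3/2}=o(\Lambda)$, while $L/\Lambda\to1$ by Lemma 2.1(2). The integral in (3.10) is at most $3\theta/(L-3\theta|\kappa'|)$, which tends to $672$. So (3.10) eventually holds, and Corollary 3.1 gives $G\le1/((1-\varepsilon)\Lambda)$. Since $\varepsilon$ is arbitrary, $\limsup G\Lambda\le1$. ∎

## 4 Extremal examples

We first describe the mechanism informally. Ignore recovery and new attacks, and suppose that no control is applied. A small infection then has a mean that grows at rate $\beta$, while its logarithm has drift $\beta-\sigma^2/2$.

If $\sigma^2<2\beta$, typical infections grow. Without fast mitigation, protection is needed for a positive fraction of the time.

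If $\sigma^2>2\beta$, typical infections fade and the mean is carried by rare outbreaks. With attacks restored, the linearized process has the stationary power tail with exponent $\kappa$ known from Dufresne (1990). Protection can then be reserved for rare outbreaks, provided slow mitigation clears what they leave behind.

### 4.1 Suboptimal control analysis

**Example 4.1.** Let $\mu\le\frac1{16}$ and $0<\alpha\le2\mu$, and set
$$a_m^S=1,\qquad a_m^I=2,\qquad a_I=\frac{4\mu}\alpha,\qquad a_r=\frac{16}\alpha.$$
These coefficients satisfy Assumption 2.1.

**Proposition 4.1.** *In Example 4.1, $\lambda^\eta=1$. Moreover, $\lambda^\rho\ge1$ when $\alpha$ is sufficiently small in terms of $s$ and $\mu$.*

**Proof.** Take $\psi=2x/\alpha$. Since $2\eta+(1-\eta)^2\ge1$,
$$\mathcal N^\eta[\psi]\ge1-x+\frac{2\mu}\alpha x\ge1.$$
Together with (2.5), this gives $\lambda^\eta=1$.

Next let $\nu=1/(16(1+s))$, and take $\psi$ with
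$$\psi'=p=\frac4\alpha\Big(1+\frac x\alpha\Big)^{-\nu}.$$
Since $p(y)\le(x/y)^\nu p(x)$ for $y\le x$, we have $\psi\le xp/(1-\nu)\le2xp$. Therefore
$$sx^2|p'|\le\frac{xp}{16},\qquad\frac{xp^2}{4a_r}\le\frac{xp}{16},\qquad\delta\psi+\gamma xp\le\frac{xp}8,$$
and so
$$\mathcal N^\rho[\psi]\ge(1-x)(\alpha+x)p-\frac{xp}4+a_Ix.$$
For $x\le\frac12$, the right side is at least $(\alpha+x)p/4\ge1$. For $x\ge\frac12$, it is at least $x\big(4\mu-(2\alpha)^\nu\big)/\alpha$, which exceeds $1$ for small $\alpha$. Lemma 2.2 completes the proof. ∎

### 4.2 The cost with both controls

**Proposition 4.2.** *In Example 4.1, let $s\ge\frac12$, $0<\ell\le\frac12$ and $A\ge1$. Put*
$$q_0=\frac\ell{1-\ell},\qquad\Pi(q)=\ell+(s-1)q+\frac{q^2}{1+q}.$$
*Suppose that $\Pi>0$ on $[q_0,4]$ and*
$$z_1:=\int_{q_0}^4\frac{s\,dq}{\Pi(q)}\le Z-\log(16A).\tag{4.1}$$
*Then $\lambda\le\ell(1+2/A)$. Consequently $G\ge1/\big(\ell(1+2/A)\big)$.*

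**Proof.** Let $q(z)$ solve $s\dot q=\Pi(q)=\ell+sq-g(q)$ with $q(0)=q_0$. It increases to $4$ at $z=z_1$. Afterwards $\dot q\ge q-2$, so $(q-2)e^{-z}$ is nondecreasing. The solution is global because $\Pi$ grows linearly.

Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and
$$\varphi'(x)=\frac{q_0}{A\alpha}\ \text{ for }x\le A\alpha,\qquad\varphi'(x)=\frac1x\,q\Big(\log\frac x{A\alpha}\Big)\ \text{ for }x\ge A\alpha.$$
For $x\ge A\alpha$ we have $sx^2\varphi''=\ell-g(q)\in[-1,0]$. Hence $\varphi$ is concave, and everywhere
$$sx^2\varphi''+g(x\varphi')\le\ell,\qquad sx^2|\varphi''|\le1,\qquad\alpha\varphi'\le2\ell/A.$$

For $z\ge z_1$ we have $qe^{-z}\ge2e^{-z_1}$. By concavity and (4.1), it follows that for all $x$
$$\varphi'\ge\frac{2e^{-z_1}}{A\alpha}\ge\frac{32\sqrt\mu}\alpha,\qquad\text{and so}\qquad\frac{\varphi'^2}{4a_r}\ge4a_I.$$
Using (2.4) and dropping the nonpositive terms in $\gamma$ and $\delta$, we obtain
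$$\mathcal N[\varphi]\le sx^2\varphi''+2x+\alpha\varphi'+g(x\varphi')+2a_Ix-4a_Ix\le\ell(1+2/A).$$
Lemma 2.2 and Proposition 4.1 give the two conclusions. ∎

### 4.3 Sharpness of the lower bound

Let $\varepsilon,Z'>0$ and $\ell=(1+\varepsilon)s^2\Lambda(\kappa,Z')$. For $0\le q\le\varepsilon$, the substitution $q=(1+\varepsilon)sy$ gives
$$\Pi(q)\ge(1+\varepsilon)s^2\big(y^2+\kappa y+\Lambda(\kappa,Z')\big).$$
By Lemma 2.1(1),
$$\Pi>0\ \text{ on }[0,\varepsilon]\qquad\text{and}\qquad\int_0^\varepsilon\frac{s\,dq}{\Pi(q)}\le Z'.\tag{4.2}$$

**Proof of the lower bound in Theorem 2.1.** If $s\le\frac12$ or $Z\le4$, then $\Gamma$ is at most an absolute constant, and $G\ge1$ suffices. Otherwise $\mu\le\frac1{16}$. We take $A=1$ and note that $\log16<3$.

- If $\frac12<s\le2$, take $\ell=5s^2\Lambda(\kappa,Z-3)$. Then (4.2) with $\varepsilon=4$ gives $z_1\le Z-3$.
- If $s>2$, take $\ell=4e^{-\kappa(Z-3)}$. Since $\Pi(q)\ge s\kappa q$, we have $z_1\le\kappa^{-1}\log(4/\ell)=Z-3$.

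In both cases $G\ge1/(3\ell)$. This follows from Proposition 4.2 if $\ell\le\frac12$, and it is trivial otherwise. Finally $1/\ell\asymp\Gamma$, by Lemma 2.1 in the first case and because $\frac12<\kappa<1$ in the second. ∎

**Proof of the lower bound in Theorem 2.2.** Fix $\varepsilon\in(0,1)$ and take
$$A=\frac1\varepsilon,\qquad Z'=Z-\frac{20}\varepsilon-\log(16A),\qquad\ell=(1+\varepsilon)s^2\Lambda(\kappa,Z').$$
Eventually $Z'>0$, $\ell\le\frac12$ and $|s-1|\le\varepsilon/10$. Then $\Pi(q)\ge q^2/10$ on $[\varepsilon,4]$, so this interval contributes at most $20/\varepsilon$ to $z_1$. Together with (4.2), this proves (4.1).

By Lemma 2.1(2), $\Lambda(\kappa,Z')/\Lambda(\kappa,Z)\to1$. Proposition 4.2 therefore gives
$$\liminf G\,\Lambda(\kappa,Z)\ge\frac1{(1+\varepsilon)(1+2\varepsilon)}.$$
Let $\varepsilon\downarrow0$. ∎

### 4.4 Scope of the results

**Remark 4.1 (The clean start).** For any fixed $x>0$, the analogous supremum is infinite for all $\beta,\sigma,\gamma,\delta$. Take $a_m^S=a_m^I=a_r=1$ and $a_I=\alpha=n$. The constant control $(0,\sqrt n)$ gives $V(x)\le1/\delta+2\sqrt n$. Without mitigation, $\mathbb E_xX_t\ge xe^{-\gamma t}$, so $V^\eta(x)\ge nx/\mu$. The test function $\psi(y)=y$ gives $\delta V^\rho\ge n-\mu-\frac14$. Hence the ratio tends to infinity with $n$, and the threshold is specific to $x=0$.

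**Remark 4.2 (The better single control).** Neither control suffices for all costs, even from a clean start. In Remark 4.1 we have $\lambda\le1$ and $\lambda^\rho\to\infty$. If instead $a_r\downarrow0$ in Example 4.1, then $\lambda^\eta=1$ while $\lambda\to0$ by (2.5).

**Remark 4.3 (Other costs).** Suppose only that $a_m^I\le\Theta a_I$ for some $\Theta\ge1$. Replacing $a_I$ by $\Theta a_I$ multiplies each value by a factor in $[1,\Theta]$. So Theorem 2.1 remains true with its upper constant multiplied by $\Theta$.

**Remark 4.4 (The numerical study).** The benchmark of Na et al. (2025) has $s=0.09$ and $R=2.5$. Their comparative statics include $\sigma=1$, which is exactly critical, and $\sigma=2$, for which $\kappa=\frac34$. Our examples need large $R$ and small $\alpha$, so they do not conflict with those computations. They show that the conclusions on substitution and on the minor role of volatility cannot hold uniformly over the model.

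## 5 Conclusion and future outlook

In this paper, we determine how much two controls can improve on one in the stochastic SIS model of cyber risk, for a clean start and under Assumption 2.1. The worst-case gain is bounded in $R$ when $\sigma^2<2\beta$. It is asymptotic to $\pi^{-2}\log^2R$ when $\sigma^2=2\beta$. For fixed $\sigma^2/\beta>2$, it is of order $R^{1/2-\beta/\sigma^2}$.

Two questions remain open. We do not know whether the factor $\Theta$ in Remark 4.3 can be removed, which would cover arbitrarily expensive protection. We have also not optimized the absolute constants, so the exact gain for small noise is undetermined.

## Appendix A. Proof of Lemma 2.1

(1) The minimizer in (2.3) is the principal eigenfunction of a regular Sturm–Liouville problem. It can be taken positive on $[0,Z)$, and it solves
$$u''-\kappa u'+\Lambda u=0,\qquad u'(0)=0,\qquad u(Z)=0,$$
with $\Lambda>0$. The function $y=-u'/u$ solves $y'=y^2+\kappa y+\Lambda$, starts at $0$, and tends to $+\infty$ as $z\uparrow Z$. Hence the quadratic has no zero in $[0,\infty)$, and separation of variables gives the integral.

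(2) Rescaling $z$ gives $Z^2\Lambda(\kappa,Z)=\Lambda(\kappa Z,1)$. Replacing the weight $e^{-az}$ on $[0,1]$ by $e^{-a'z}$ changes each quotient in (2.3) by a factor of at most $e^{|a'-a|}$.

(3) For $\kappa=0$, evaluate the integral in part 1. For $\kappa<0$, positivity of the quadratic gives $\Lambda>\kappa^2/4$. Extending the integral to $\mathbb R$ then gives $Z\le\pi(\Lambda-\kappa^2/4)^{-1/2}$.

These bounds prove the order estimate when $\kappa Z\le-1$. When $|\kappa Z|\le1$, it follows from part 2 and the value at $\kappa=0$.

When $\kappa Z\ge1$, use $\Lambda(\kappa,Z)=\kappa^2\Lambda(1,\kappa Z)$. Partial fractions give
$$\int_0^\infty\frac{dy}{y^2+y+\Lambda}=\log\frac1\Lambda+o(1)\qquad\text{as }\Lambda\downarrow0.$$
Hence $e^t\Lambda(1,t)\to1$ as $t\to\infty$. This function is positive and, by part 2, continuous. So it is $\asymp1$ on $[1,\infty)$. ∎

## Appendix B. Proof of Lemma 2.2

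Extend the coefficients of (2.1) to $\mathbb R$ by evaluating them at the nearest point of $[0,1]$. Under a bounded control they are Lipschitz, so there is a unique strong solution. Outside $(0,1)$ the noise vanishes and the drift does not point outward. Hence the solution stays in $[0,1]$. The same argument applies to Lipschitz feedback controls.

By pathwise uniqueness, solutions with the same control are ordered by their initial values. Since $f$ is nondecreasing in $x$, each of the three values is nondecreasing. Each is also an infimum of continuous functions of $x$, and so is upper semicontinuous. Therefore each is continuous at $0$.

Let $b(x,\eta,\rho)$ be the drift in (2.1), and let $\mathcal J(x)$ be the cost of an admissible control. Itô's formula applies to a test function because its derivative is Lipschitz. By the occupation times formula, $X$ spends zero time at the finitely many points of $(0,1)$ where $\psi''$ jumps. All integrands are bounded, so
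$$\delta\mathcal J(x)-\delta\psi(x)=\mathbb E_x\int_0^\infty\delta e^{-\delta t}\big[sx^2(1-x)^2\psi''+b\psi'-\delta\psi+f\big](X_t,\eta_t,\rho_t)\,dt.$$
The bracket is at least $\mathcal N[\psi](X_t)$, which proves the lower bound.

Equality holds for the feedback
$$\eta(x)=\frac{\big(c(x)-\alpha(1-x)\psi'(x)/2\big)^+}{c(x)+x(1-x)\psi'(x)},\qquad\rho(x)=\frac{\psi'(x)}{2a_r}.$$
This feedback is bounded and Lipschitz, so it defines an admissible control. This proves the upper bound. For the single-control problems, set $\rho\equiv0$ or $\eta\equiv1$ throughout. ∎
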